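# Which Nonconvex Rank Surrogate Is Best? Exact Recovery Thresholds of the Iteratively Reweighted Nuclear Norm for Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave penalties on singular values often recover low rank data better than the nuclear norm, but it has been unclear how much they gain and which of them is best. We answer both questions for tensors of order $K\ge3$ under Gaussian measurements, with the penalty summed over the unfoldings. For every strictly increasing concave surrogate that is differentiable at the scale of the data, we find the exact phase transition of iterative reweighting on targets of fixed rank $r$ with equal nonzero singular values. It occurs at $\alpha_\star rn^{K-1}$ measurements, where $\alpha_\star$ is given by a one-line formula. For $K=3$, the constant is $1$ for the nuclear norm, about $0.30$ for $L_{1/2}$, about $0.15$ for the best Logarithm, and arbitrarily small for exponential-type penalties. For $L_p$ and the Logarithm, no number of iterations and no continuation schedule lowers the threshold. The obstruction is a local minimizer whose existence is governed by the Laplacian of the surrogate in $\mathbb R^K$. We also determine the sample complexity of global minimization for every concave surrogate, up to factors depending only on $K$. The two rankings disagree: for $K=3$ and fixed rank, the global $L_{1/2}$ minimizer needs order $n$ measurements, while reweighting needs order $n^2$.

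## I. Introduction

Low rank models are usually fitted by replacing the rank with a continuous function of the singular values. The nuclear norm is the convex choice. Lu, Tang, Yan and Lin [1] considered eight concave alternatives and treated all of them by one Iteratively Reweighted Nuclear Norm (IRNN) scheme, which they extended to several blocks of variables and applied to tensor data. The Logarithm did well in their experiments. They left open which surrogate is best, and pointed out that the computed solutions need not be global minimizers.

We study this question for the standard tensor model, in which the differences between surrogates are polynomially large. Let $X_\star\in(\mathbb R^n)^{\otimes K}$. We observe $b=\mathcal A(X_\star)\in\mathbb R^m$, where $\mathcal A$ has independent $N(0,1)$ entries, and consider

$$\min_X\ R_g(X)=\sum_{j=1}^K\sum_{i=1}^n g\big(\sigma_i(X_{(j)})\big)\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{1}$$

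Here $X_{(j)}\in\mathbb R^{n\times n^{K-1}}$ is the mode-$j$ unfolding. We use the following assumptions.

- **A1** The function $g$ is continuous, concave and nondecreasing on $[0,\infty)$, with $g(0)=0<g(1)$.
- **A2** The target $X_\star$ is *balanced of rank $r$*: each unfolding has exactly $r$ nonzero singular values, and they are equal.

Assumption **A2** covers every rank one tensor and every equally weighted orthogonally decomposable tensor.

**Table I.** Thresholds for $m/(rn^{K-1})$, taking the infimum over the tuning parameters. The function $\alpha_K$ is defined in (20).

| Surrogate | Threshold | $K=3$ | $K=4$ |
|---|---|---|---|
| Nuclear norm | $1$ | 1 | 1 |
| $L_p$ (numbers for $p=1/2$) | $\alpha_K(1-p)$ | 0.30 | 0.32 |
| Logarithm | $\alpha_K(1)$ | 0.15 | 0.18 |
| Geman | $\alpha_K(2)$ | 0.048 | 0.073 |
| ETP, Laplace | $0$ | 0 | 0 |
| SCAD, MCP, Capped $L_1$, with a small floor on the weights | $0$ | 0 | 0 |

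For $g(\sigma)=\sigma$, problem (1) is the sum of nuclear norms [2], [3]. Order $rn^{K-1}$ measurements are sufficient [4] and necessary [5] for it, although there are only $O(rn+r^K)$ degrees of freedom. Less is known for concave $g$. The work [6] bounds the error of critical points under restricted strong convexity, and [7] compares weighted Schatten-$p$ penalties numerically. Neither locates a recovery threshold.

Reweighting goes back to [8], [9], [10]. For sparse vectors, [11] proves that two reweighted steps improve on $L_1$ minimization for certain signal distributions, and [12] gives exact asymptotics when every iteration uses new measurements. For matrices, [13] gives numerical evidence in favor of the log-determinant, and [14] proves convergence rates of reweighted least squares for the nuclear norm. Our analysis uses the same measurements at every step. Other tensor algorithms, based on spectral initialization, need only order $n^{K/2}$ measurements at fixed rank [15], [16]. Our results show that reweighted $L_p$ and Logarithm penalties cannot match them from the usual starting point.

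The main observation is that the unfoldings of the minimum norm solution $X^0$ have almost flat spectra, and that changes of the form $X^0\times_jS$ in different modes are almost orthogonal once their traces are removed. Each mode therefore sees the other $K-1$ penalties as a quadratic term. A similar property of Gaussian tensors is used for covariance estimation in [17].

The contributions are as follows.

- We give the exact phase transition of reweighting for a general surrogate (Theorem 1).
- For surrogates with $-\sigma g''/g'\le\kappa<K-1$, we prove that the failure persists for all time, under every continuation schedule, and without **A2** (Theorem 2). The local minimizer responsible for this disappears above the index $K-1$ (Theorem 3).
- We find the order of the sample complexity of the global minimizer for every $g$ satisfying **A1** (Theorem 4).

Section II describes the algorithm. Section III analyzes it, and Section IV treats global minimizers. Section V compares the surrogates, and Section VI concludes.

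## II. Reweighted Nuclear Norm Minimization for Tensors

The mode product is defined by $(X\times_jS)_{(j)}=SX_{(j)}$. We write $\|\cdot\|$ for the spectral norm and set

$$\|X\|_u=\max_j\|X_{(j)}\|,\qquad \Sigma_j(X)=(X_{(j)}X_{(j)}^T)^{1/2}.$$

Let $P$ be the orthogonal projection onto the row space of $\mathcal A$, so that $X^0=PX_\star$. Except in Section IV, we rescale the data so that $\|X^0\|_F^2=n$. This only fixes the unit in which the parameters of $g$ are expressed.

### A. The Algorithm

A *slope* is a positive nonincreasing function $w$ on $(0,\infty)$ that is continuous at $1$, with $w(1)=1$. If $g$ satisfies **A1**, is strictly increasing and is differentiable at $1$, then any selection $w(\sigma)\in\partial g(\sigma)/g'(1)$ of normalized supergradients is a slope. We call it the slope of $g$.

We take the weights of [1] and attach them to the current singular vectors. Each step is then the convex problem

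$$\min_X\ \sum_{j=1}^K\|W_jX_{(j)}\|_*\quad\text{s.t.}\quad\mathcal A(X)=b. \tag{2}$$

> **Algorithm 1.** Set $W_1=\dots=W_K=I$. For $t=1,2,\dots$:
> 1. Let $X^t$ be any minimizer of (2).
> 2. If some $\Sigma_j(X^t)$ is singular, stop. Otherwise set $W_j=w(\Sigma_j(X^t))$ for all $j$.

**Lemma 1.** *Let $W\succeq0$ have eigenvalues $w_1\le\dots\le w_n$. Then $\|WX_{(j)}\|_*\ge\sum_iw_i\sigma_i(X_{(j)})$. Equality holds if the corresponding eigenvectors of $W$ are the left singular vectors of $X_{(j)}$. Consequently, a reweighting step with the slope of $g$ does not increase $R_g$.*

*Proof.* Write $X_{(j)}=UDV^T$ with $U$ orthogonal. Then $\|WX_{(j)}\|_*\ge\langle UV^T,WX_{(j)}\rangle=\operatorname{tr}(WUDU^T)\ge\sum_iw_i\sigma_i$, by the trace rearrangement inequality. The equality case is immediate. If a step leads from $X$ to $X^+$, the supergradient inequality gives

$$R_g(X^+)-R_g(X)\le g'(1)\sum_j\big(\|W_jX^+_{(j)}\|_*-\|W_jX_{(j)}\|_*\big)\le0.\qquad\blacksquare$$

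### B. A Scalar Recursion

The threshold will be

$$\boxed{\ \alpha_\star(w)=\sup_{\sigma\ge1}\ w(\sigma)^2\left(1-\frac{K^2}{\big(w(\sigma)+(K-1)\sigma\big)^2}\right).\ } \tag{3}$$

Put $f(\lambda)=K\lambda/(\lambda+K-1)$. The expression under the supremum equals $w(\sigma)^2-f(w(\sigma)/\sigma)^2$. For $\alpha>0$ and $\sqrt\alpha<\omega\le1$, define $\lambda_\omega\in(0,1)$ and $\Psi_\alpha(\omega)$ by

$$f(\lambda_\omega)^2=\omega^2-\alpha,\qquad \Psi_\alpha(\omega)=\frac{\omega}{\lambda_\omega}=\left(\frac{K^2}{(\lambda_\omega+K-1)^2}+\frac{\alpha}{\lambda_\omega^2}\right)^{1/2}. \tag{4}$$

The function $\Psi_\alpha(\omega)$ exceeds $1$, decreases in $\omega$ and strictly increases in $\alpha$. Also,

$$\alpha<\omega^2-f(\omega/\sigma)^2\quad\Longrightarrow\quad\omega^2>\alpha\ \text{ and }\ \Psi_\alpha(\omega)<\sigma. \tag{5}$$

Starting from $\theta_0=1$, set

$$\omega_t=w(\theta_t),\qquad\theta_{t+1}=\Psi_\alpha(\omega_t), \tag{6}$$

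and stop when $\omega_t^2\le\alpha$.

**Lemma 2.** *The recursion never stops if $\alpha<\alpha_\star(w)$, and it stops if $\alpha>\alpha_\star(w)$. For $\alpha$ outside a countable set $\mathcal E(w)$, no $\omega_t^2$ equals $\alpha$ and $w$ is continuous at every $\theta_t$.*

*Proof.* The sequence $\theta_t$ is nondecreasing, because $\Psi_\alpha\circ w$ is nondecreasing and $\theta_1>\theta_0$. If $\alpha<\alpha_\star$, then (5) gives $\bar\sigma>1$ with $w(\bar\sigma)^2>\alpha$ and $\Psi_\alpha(w(\bar\sigma))<\bar\sigma$. By induction, $\theta_t\le\bar\sigma$ for all $t$.

Conversely, suppose that the recursion never stops. Then $\alpha=\omega_t^2-f(\omega_t/\theta_{t+1})^2$, while $\alpha_\star\ge\omega_t^2-f(\omega_t/\theta_t)^2$. Since $1/\theta_t$ converges, $\alpha\le\alpha_\star$.

Finally, for $t\ge1$ the number $\theta_t$ is strictly increasing in $\alpha$, and for $t\ge0$ the number $\omega_t^2-\alpha$ is strictly decreasing. As $w$ has at most countably many discontinuities, the last claim follows. $\blacksquare$

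## III. Recovery Analysis

In this section $K\ge3$, $r\ge1$ and $\alpha>0$ are fixed and $n\to\infty$. The nonzero target is chosen independently of $\mathcal A$, and

$$\|X_\star\|_F^2\ge r\|X_\star\|_u^2,\qquad 1\le m\le(\alpha+o(1))rn^{K-1}. \tag{7}$$

For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm, and $O_F(\cdot)$ to the Frobenius norm. Constants never depend on $n$ or on the parameter $\eta$ used below.

### A. The Minimum Norm Solution

Let $e=X_\star/\|X_\star\|_F$. We split $X^0$ into signal and noise:

$$X^0=T+G,\qquad T=\langle X^0,e\rangle e=\sqrt n\,\|Pe\|_F\,e.$$

Let $P'$ project onto the part of the row space orthogonal to $X^0$. Note that $P'e=0$, and hence $P'G=0$.

**Lemma 3.** *With probability tending to one, the following hold for all $j\ne l$, unit vectors $x,y$ and symmetric matrices $S$.*

- *(a) $\|T\|_F^2=m/n^{K-1}+o(1)$, $\ G_{(j)}G_{(j)}^T=I+o(1)$, and $G_{(j)}T_{(j)}^T=o(1)$.*
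- *(b) $\|G\times_jx^T\times_ly^T\|_F\le C/\sqrt n$.*
- *(c) $\|G_{(j)}(G\times_lS)_{(j)}^T-\frac{\operatorname{tr}S}{n}I\|_F\le C\|S\|$.*
- *(d) $\|Y\|_u\le C\|Y\|_F/\sqrt n$ for every $Y$ in the row space of $\mathcal A$.*
- *(e) $\|P'(G\times_jS)\|_F\le C\|S\|_F/\sqrt n$.*

*Proof.* We use the standard bounds for the extreme singular values of Gaussian matrices, the Hanson–Wright inequality and $1/4$-nets [18].

The variable $\|Pe\|_F^2$ has mean $m/n^K$ and variance at most $2m/n^{2K}$, which gives the first claim. By rotation invariance, the direction of $G$ is uniform in $e^\perp$. Also $\|G\|_F^2=n-O(1)$. We can thus couple $G$ with a tensor $\Gamma$ of independent $N(0,n^{1-K})$ entries so that $\|G-\Gamma\|_F=O(n^{-1/2})$ with probability tending to one. It suffices to prove (a)–(c) for $\Gamma$.

For (a), use the singular value bounds and $\mathbb E\|\Gamma_{(j)}e_{(j)}^T\|_F^2=n^{2-K}$.

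For fixed $x,y$, the tensor in (b) is a Gaussian vector of dimension $n^{K-2}\ge n$. Its norm exceeds $C/\sqrt n$ with probability at most $e^{-10n}$. Take a union bound over two nets of size $9^n$.

For (c), fix symmetric $B,S$ with $\|B\|_F\le1$ and $\|S\|\le1$. The quantity $\langle\Gamma,\Gamma\times_jB\times_lS\rangle$ has mean $\operatorname{tr}B\operatorname{tr}S/n$. As a quadratic form in standard Gaussians, its matrix has Frobenius norm at most $n^{(1-K)/2}\le n^{-1}$ and spectral norm at most $n^{-2}$. It therefore deviates by more than $C$ with probability at most $e^{-10n^2}$. Take a union bound over two nets of size $9^{n^2}$.

For (d), a net over the mode-$j$ factor shows that $\|\mathcal A(H)\|_2\le Cn^{(K-1)/2}\|H\|_F$ whenever $H_{(j)}$ has rank one. Hence $\|\mathcal A^*y\|_u\le Cn^{(K-1)/2}\|y\|_2$ for $y\in\mathbb R^m$, whereas $\|\mathcal A^*y\|_F\ge n^{K/2}\|y\|_2/2$.

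For (e), condition on $Pe$. The range of $P'$ is then a uniform $(m-1)$-dimensional subspace of $\{e,Pe\}^\perp$. The space of tensors $G\times_jS$ is fixed and has dimension at most $n^2$. On it, $P'$ has norm $O(\sqrt{(m+n^2)/n^K})=O(n^{-1/2})$. $\blacksquare$

We work on this event from now on. By (7) and (a),

$$\|T\|_u^2\le\alpha+o(1),\qquad \|X_\star\|_F=n/\|T\|_F\ge cn. \tag{8}$$

Expanding symmetric matrices $D,S$ in their eigenvectors, we obtain from (b), for $j\neq l$,

$$\|(G\times_lD)_{(j)}\|\le\frac{C\|D\|_F}{\sqrt n},\qquad\|G\times_jS\times_lD\|_F\le\frac{C\|S\|_F\|D\|_F}{\sqrt n}. \tag{9}$$

### B. One Reweighting Step

The next lemmas hold simultaneously for all weights that satisfy their hypotheses. This is why the measurements can be reused.

**Lemma 4.** *Fix $B\ge1$ and $\eta\in(0,1]$, and let $n$ be large. Let $\Lambda_1,\dots,\Lambda_K$ be symmetric, with spectra in $[1/B,B]$ and $\|\Lambda_j-I\|_F\le\eta\sqrt n$. Put*

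$$\mathcal L(X)=\sum_jX\times_j\Lambda_j,\qquad Z=K\mathcal L^{-1}(T),\qquad M_j=K(\Lambda_j+(K-1)I)^{-1}.$$

*Suppose that $X$ is feasible and $\mathcal L(X)$ lies in the row space of $\mathcal A$. Then $\|X\|_F^2=n(1+O(\eta^2))$, and there are scalars $c_j=O(\eta)$ such that*

$$\Sigma_j(X)^2=M_j^2+Z_{(j)}Z_{(j)}^T+O(\eta), \tag{10}$$

$$\Sigma_j(X)^2=M_j^2+c_jI+O_F(\eta^2\sqrt n). \tag{11}$$

*Proof.* Let $\lambda$ be the least eigenvalue of all the $\Lambda_j$. The formula $\mathcal L^{-1}(U)=\int_0^\infty U\times_1e^{-t\Lambda_1}\cdots\times_Ke^{-t\Lambda_K}\,dt$ gives

$$\|(\mathcal L^{-1}U)_{(j)}\|\le\|U_{(j)}\|/(K\lambda). \tag{12}$$

Write $D_j=\Lambda_j-I$ and $E=X-X^0\in\ker\mathcal A$. Since $\|X^0\|_u=O(1)$, we have $\|\mathcal LX^0-KX^0\|_F\le C\eta\sqrt n$. From $\langle\mathcal LX,E\rangle=\langle X^0,E\rangle=0$ we get

$$(K/B)\|E\|_F^2\le\langle\mathcal LE,E\rangle=-\langle\mathcal LX^0-KX^0,E\rangle.$$

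So $\|E\|_F\le C\eta\sqrt n$. This proves the claim on $\|X\|_F^2=n+\|E\|_F^2$.

First we prove (10). The tensor $Y=\mathcal LX-KX^0$ lies in the row space and has Frobenius norm at most $C\eta\sqrt n$. By (d), $\|Y\|_u\le C\eta$. Moreover,

$$X=K\mathcal L^{-1}G+Z+\mathcal L^{-1}Y,\qquad\mathcal L(G\times_jM_j)=KG+\sum_{l\ne j}G\times_jM_j\times_lD_l.$$

By (9) and (12), it follows that $X_{(j)}=M_jG_{(j)}+Z_{(j)}+O(\eta)$. Unfolding $\mathcal LZ=KT$ and multiplying by $G_{(j)}^T$ gives

$$(\Lambda_j+(K-1)I)Z_{(j)}G_{(j)}^T=KT_{(j)}G_{(j)}^T-\sum_{l\ne j}Z_{(j)}(G\times_lD_l)_{(j)}^T=O(\eta).$$

Together with (a), this proves (10). In particular, $\|X\|_u=O(1)$.

Second we prove (11). Let $S_j=M_j-I$, so that $\|S_j\|_F\le C\eta\sqrt n$, and let $X'=G+\sum_jG\times_jS_j$. Since $KS_j+D_j+D_jS_j=0$, the bound (9) gives

$$\mathcal LX'=KG+\sum_{j\ne l}G\times_jS_j\times_lD_l=KX^0+O_F(\eta^2\sqrt n).$$

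Let $\tau=\langle X',X^0\rangle/n=1+O(\eta)$ and $F=X'-\tau X$. Then $\|PF\|_F=\|P'X'\|_F=O(1)$ by (e), and $\|(I-P)\mathcal LF\|_F\le C\eta^2\sqrt n$. Therefore

$$(K/B)\|F\|_F^2\le\langle\mathcal LF,PF\rangle+\langle(I-P)\mathcal LF,F\rangle\le C\eta^2\sqrt n\,\|F\|_F.$$

Now $X'_{(j)}=M_jG_{(j)}+\sum_{l\ne j}(G\times_lS_l)_{(j)}$, and the last sum is $O(\eta)$ by (9). Using (a) and (c), we obtain

$$\tau^2\Sigma_j(X)^2=M_j^2+2\Big(\sum_{l\ne j}\frac{\operatorname{tr}S_l}{n}\Big)M_j+O_F(\eta^2\sqrt n).$$

The scalar in parentheses and $\tau^2-1$ are $O(\eta)$. Both $M_j$ and $\Sigma_j(X)^2$ equal $I+O_F(\eta\sqrt n)$. This gives (11). $\blacksquare$

**Lemma 5.** *Fix $\omega\in(\sqrt\alpha,1]$ and a sufficiently small $\eta>0$, and let $n$ be large. Suppose that, for some $\bar\omega\in[1,2]$ and all $j$,*

$$(\omega-\eta)I\preceq W_j\preceq\bar\omega I,\qquad\|W_j-I\|_F\le\eta\sqrt n.$$

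*Then every minimizer $X$ of (2) satisfies*

$$\Big(\frac{K-\bar\omega}{K-1}-C\eta\Big)I\preceq\Sigma_j(X)\preceq(\Psi_\alpha(\omega)+C\eta)I, \tag{13}$$

$$\|\Sigma_j(X)-I\|_F\le\Big(\frac{\eta}{K-1}+C\eta^2\Big)\sqrt n. \tag{14}$$

*Proof.* Write $\Sigma_j=\Sigma_j(X)$. Let $\mathcal U$ be the closed set of tensors for which every $\Sigma_j$ has spectrum in $[1/4,\Psi_\alpha(\omega)+1]$ and $\|\Sigma_j-I\|_F\le\eta\sqrt n$. We first assume that $X\in\mathcal U$.

The objective of (2) is then differentiable at $X$. Its gradient is $\mathcal L(X)$, with

$$\Lambda_j=W_j(W_j\Sigma_j^2W_j)^{-1/2}W_j,\qquad\Lambda_j\Sigma_j^2\Lambda_j=W_j^2.$$

This gradient lies in the row space. The $\Lambda_j$ have spectra in a fixed interval $[1/B,B]$ and satisfy $\|\Lambda_j-I\|_F\le C\eta\sqrt n$, so Lemma 4 applies. Note that $\Lambda_jM_j=f(\Lambda_j)$ and

$$f(\Lambda_j)+(K-1)M_j=KI. \tag{15}$$

With $Q_j=\Lambda_jZ_{(j)}$, equation (10) becomes

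$$W_j^2=f(\Lambda_j)^2+Q_jQ_j^T+O(\eta). \tag{16}$$

Let $\lambda$ be the least eigenvalue of all the $\Lambda_j$, attained in mode $j$ at a unit vector $v$. By (12), $\|Z\|_u\le\|T\|_u/\lambda$, and so $\|Q_j^Tv\|_2\le\|T\|_u$. Testing (16) on $v$ and using (8) gives $\omega^2\le f(\lambda)^2+\alpha+C\eta$. Hence

$$\lambda\ge\lambda_\omega-C\eta. \tag{17}$$

The upper bound in (13) now follows, in every mode, from (10) and (4). For the lower bound, (16) gives $f(\Lambda_j)\preceq(\bar\omega+C\eta)I$. Apply (15) and then (10).

For (14), we rewrite (11), and its product with $\Lambda_j$ on both sides, as

$$\Sigma_j^2=\big(M_j+\tfrac{c_j}2I\big)^2+O_F(\eta^2\sqrt n),\qquad W_j^2=\big(f(\Lambda_j)+\tfrac{c_j}2I\big)^2+O_F(\eta^2\sqrt n).$$

If $A_1\succeq0$ and $A_2\succeq cI$, then $\|A_1-A_2\|_F\le\|A_1^2-A_2^2\|_F/c$. We may therefore take square roots. By (15), the matrix $W_j+(K-1)\Sigma_j$ is a multiple of $I$, up to $O_F(\eta^2\sqrt n)$. So the traceless part of $\Sigma_j$ has Frobenius norm at most $(\eta/(K-1)+C\eta^2)\sqrt n$. Since $\operatorname{tr}\Sigma_j^2=n(1+O(\eta^2))$, we also get $\operatorname{tr}\Sigma_j/n=1+O(\eta^2)$. This proves (14).

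It remains to show that $X\in\mathcal U$. Consider

$$W_j(\tau)=(1-\tau)\Sigma_j(X^0)+\tau W_j,\qquad0\le\tau\le1.$$

By (a), $\Sigma_j(X^0)^2=I+T_{(j)}T_{(j)}^T+o(1)$, and $\alpha<1$. So these weights satisfy the hypotheses with $\bar\omega=2$, and $X^0\in\mathcal U$. At $\tau=0$ the tensor $X^0$ is a minimizer, because there $\Lambda_j=I$.

The set of pairs $(\tau,X)$ with $X$ a minimizer for $W(\tau)$ is compact and has nonempty convex fibers over $[0,1]$. It is therefore connected. By (13) and (14), any minimizer in $\mathcal U$ lies in the interior of $\mathcal U$. The pairs with $X\in\mathcal U$ thus form a nonempty open and closed subset, which must be the whole set. $\blacksquare$

Under **A2**, let $\Pi_j$ be the projection onto the column space of $(X_\star)_{(j)}$.

**Lemma 6.** *Assume **A2** and $m/(rn^{K-1})\to\alpha$. Fix $\omega\in(0,1]$, and suppose that $W_j=I-(1-\omega)\Pi_j+o(1)$ for all $j$. With probability tending to one, uniformly over such weights:*

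1. *If $\omega^2>\alpha$, every minimizer of (2) has $\Sigma_j(X)=I+(\Psi_\alpha(\omega)-1)\Pi_j+o(1)$.*
2. *If $\omega^2<\alpha$, the unique minimizer of (2) is $X_\star$.*

*Proof.* Here $T_{(j)}T_{(j)}^T=\alpha\Pi_j+o(1)$ and $\|T\|_F^2\to r\alpha$.

(1) Lemma 5 applies for every small fixed $\eta$, so the errors in (10), (16) and (17) are $o(1)$. By (17), $f(\Lambda_j)^2\succeq(\omega^2-\alpha-o(1))I$. Taking the trace of (16) against $\Pi_j$ gives

$$r\omega^2=\operatorname{tr}\big(\Pi_jf(\Lambda_j)^2\big)+\|\Pi_jQ_j\|_F^2+o(1).$$

Thus $\|\Pi_jQ_j\|_F^2\le r\alpha+o(1)$. On the other hand,

$$K\|T\|_F^2=\langle T,\mathcal LZ\rangle=\sum_j\langle T_{(j)},\Pi_jQ_j\rangle\le\|T\|_F\sum_j\|\Pi_jQ_j\|_F.$$

So $\|\Pi_jQ_j\|_F^2\to r\alpha$ for every $j$. The matrix $f(\Lambda_j)^2-f(\lambda_\omega)^2I$ is bounded, is positive semidefinite up to $o(1)$, and has trace $o(1)$ against $\Pi_j$. Its product with $\Pi_j$ is therefore $o(1)$, which implies $(\Lambda_j-\lambda_\omega I)\Pi_j=o(1)$.

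It follows that $\|\mathcal LT-K\lambda_\omega T\|_F\to0$. Hence $\|Z-T/\lambda_\omega\|_F\to0$ and $Q_jQ_j^T=\alpha\Pi_j+o(1)$. Equation (16) now gives $f(\Lambda_j)=I-\Pi_j+f(\lambda_\omega)\Pi_j+o(1)$. The claim follows from (15), (10) and (4).

(2) Let $0\ne H\in\ker\mathcal A$. For $J\subseteq\{1,\dots,K\}$, obtain $H^J$ by applying $I-\Pi_j$ in the modes $j\in J$ and $\Pi_j$ in the other modes. Let $\Pi_{-j}=\bigotimes_{l\ne j}\Pi_l$, and set

$$H_0=\sum_{|J|\le1}H^J,\qquad a_j=\|(I-\Pi_j)H_{(j)}(I-\Pi_{-j})\|_*,\qquad a=\sum_ja_j.$$

If $j\in J$ and $|J|\ge2$, then $\|H^J_{(j)}\|_*\le a_j$. Hence, by (d),

$$\|PH_0\|_F^2=-\langle PH_0,H-H_0\rangle\le Ca\|PH_0\|_F/\sqrt n.$$

The tensor $H_0$ lies in a fixed space of dimension $O(n)=o(m)$. With probability tending to one, $\|PH_0\|_F\ge\|\mathcal A(H_0)\|_2/\|\mathcal A\|\ge c\|H_0\|_F/\sqrt n$ throughout that space. So $\|H_0\|_F\le Ca$. In particular, $a>0$.

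Next, $\langle T,H\rangle=-\langle G,H\rangle$, and we estimate the right side block by block.

- The block with $|J|=K$ contributes at most $(1+o(1))\min_ja_j$, by (a).
- If $2\le|J|<K$, choose $j\in J$ and $l\notin J$. The first bound in (9), with $D=\Pi_l$, shows that the contribution is $o(1)a_j$.
- If $|J|\le1$, two modes lie outside $J$. The second bound in (9) shows that the contribution is $o(1)\|H_0\|_F$.

Thus

$$|\langle T,H\rangle|\le(1/K+o(1))\,a. \tag{18}$$

Write $(X_\star)_{(j)}$ as a positive multiple of $U_jV_j^T$, where $U_j,V_j$ have $r$ orthonormal columns. The polar factor of $W_j(X_\star)_{(j)}$ is $\hat U_jV_j^T$, with $\hat U_j=W_jU_j(U_j^TW_j^2U_j)^{-1/2}=U_j+o(1)$. By the subgradient inequality for the nuclear norm, adding $H$ to $X_\star$ increases the $j$-th term of (2) by at least

$$\langle W_j\hat U_jV_j^T,H_{(j)}\rangle+\|(I-\hat U_j\hat U_j^T)W_jH_{(j)}(I-V_jV_j^T)\|_*.$$

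Since $\Pi_{-j}V_j=V_j$, the first term involves only $H_0$. It equals $(\omega/\sqrt\alpha)\langle T,H\rangle+o(1)\|H_0\|_F$. The matrix $(I-\hat U_j\hat U_j^T)W_j$ vanishes on the range of $\Pi_j$ and equals $I-\Pi_j+o(1)$. So the second term is at least $(1-o(1))a_j$. By (18), the total increase is at least $(1-\omega/\sqrt\alpha-o(1))a>0$. $\blacksquare$

### C. The Phase Transition

**Theorem 1.** *Fix $K\ge3$, $r\ge1$, a slope $w$, and $\alpha>0$ outside the countable set $\mathcal E(w)$. Let $X_\star$ satisfy **A2**, and let $m/(rn^{K-1})\to\alpha$. Then Algorithm 1 behaves as follows.*

1. *If $\alpha>\alpha_\star(w)$, there is $t=t(K,w,\alpha)$ such that $X^t=X_\star$ with probability tending to one.*
2. *If $\alpha<\alpha_\star(w)$, then $\|X^t-X_\star\|_F/\|X_\star\|_F\to1$ in probability for every fixed $t$.*

*Proof.* We show by induction that, as long as (6) is defined, the weights used for $X^{t+1}$ are $I-(1-\omega_t)\Pi_j+o(1)$. This holds for $t=0$. If it holds at $t$ and $\omega_t^2>\alpha$, then Lemma 6(1) gives

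$$\Sigma_j(X^{t+1})=I+(\theta_{t+1}-1)\Pi_j+o(1).$$

The algorithm does not stop at this step. Since $w$ is continuous at $1$ and at $\theta_{t+1}$, the claim holds at $t+1$.

If $\alpha>\alpha_\star$, Lemma 2 gives a first index $t$ with $\omega_t^2<\alpha$. Then $X^{t+1}=X_\star$ by Lemma 6(2). If $\alpha<\alpha_\star$, the induction applies to every fixed $t$. It gives $\|X^t\|_F=O(\sqrt n)$, while $\|X_\star\|_F\ge cn$ by (8). $\blacksquare$

In practice the parameters of $g$ are changed during the iteration, and the number of steps may grow with $n$. We say that a slope $v$ is *milder than $w$* if $v(\sigma)$ lies between $1$ and $w(\sigma)$ for every $\sigma>0$.

**Theorem 2.** *Let $w$ be a slope such that $\sigma^\kappa w(\sigma)$ is nondecreasing for some $0\le\kappa<K-1$. Let $0<\alpha<\alpha_\star(w)$, and let $X_\star$ and $m$ satisfy (7). With probability tending to one, both of the following hold.*

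1. *Run Algorithm 1 with any sequence of slopes milder than $w$, which may depend on the data. Then $\|X^t\|_F\le Cn^{-1/2}\|X_\star\|_F$ for all $t\ge1$.*
2. *For every $g$ whose slope is milder than $w$, problem (1) has a local minimizer that satisfies the same bound.*

*Proof.* By (5), choose $\bar\sigma>1$ such that $\omega=w(\bar\sigma)$ satisfies $\omega^2>\alpha$ and $\Psi_\alpha(\omega)<\bar\sigma$. Fix $\kappa'\in(\kappa,K-1)$. Choose $\varepsilon\in(0,1)$ with $\kappa'\varepsilon\le1$ and $|\sigma^{-\kappa}-1|\le\kappa'|\sigma-1|$ for all $\sigma\ge1-\varepsilon$. Define the compact set

$$\mathcal D=\big\{X:\ \mathcal A(X)=b,\ \ (1-\varepsilon)I\preceq\Sigma_j(X)\preceq\bar\sigma I,\ \ \|\Sigma_j(X)-I\|_F\le\eta\sqrt n\ \text{ for all }j\big\}.$$

A slope milder than $w$ is also milder than $\sigma^{-\kappa}$. So the weights computed at any point of $\mathcal D$ satisfy

$$\omega I\preceq W_j\preceq(1+\kappa'\varepsilon)I,\qquad\|W_j-I\|_F\le\kappa'\eta\sqrt n.$$

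The initial weights satisfy these bounds too. Put $q=\kappa'/(K-1)<1$. By Lemma 5, the next iterate has

$$(1-q\varepsilon-C\eta)I\preceq\Sigma_j\preceq(\Psi_\alpha(\omega)+C\eta)I,\qquad\|\Sigma_j-I\|_F\le(q\eta+C\eta^2)\sqrt n.$$

For small fixed $\eta$, this iterate lies in the interior of $\mathcal D$ relative to the feasible set. So all iterates stay in $\mathcal D$, where $\|X\|_F\le\bar\sigma\sqrt n$. With (8), this proves (1).

For (2), minimize $R_g$ over $\mathcal D$ and take one reweighting step from the minimizer. By Lemma 1, the new point also minimizes $R_g$ over $\mathcal D$. It lies in the relative interior, so it is a local minimizer of (1). $\blacksquare$

The proof uses only the eigenvalues of the weights. So Theorem 2(1) also holds if each step returns any local minimizer of the ordered weighted norm $\sum_{j,i}w_{ji}\sigma_i(X_{(j)})$ of [1] on the feasible set. Indeed, by Lemma 1, such a point minimizes (2) when the weights are attached to its own singular vectors.

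The constant $K-1$ has a geometric meaning. The Laplacian of the radial function $g(|x|)$ on $\mathbb R^K$ is

$$\Delta_Kg(\sigma)=g''(\sigma)+(K-1)g'(\sigma)/\sigma.$$

It is positive when $-\sigma g''/g'<K-1$. The next result shows that the local minimizer of Theorem 2 does not exist when the sign is reversed.

**Theorem 3.** *Assume (7). Fix $B>1$ and a function $g$ that satisfies **A1** and is $C^2$ on $(0,\infty)$. With probability tending to one, every local minimizer $X$ of (1) whose singular values $\sigma_{ji}=\sigma_i(X_{(j)})$ all lie in $[1/B,B]$ satisfies*

$$\frac1n\sum_{j,i}\sigma_{ji}^2\,\Delta_Kg(\sigma_{ji})\ge-\frac{C}{\sqrt n}.$$

*In particular, if $\Delta_Kg(1)<0$ and $\eta$ is small, the set $\mathcal D$ above contains no local minimizer.*

*Proof.* Write $R_g=\sum_j\operatorname{tr}\phi(\Sigma_j^2)$, where $\phi(t)=g(\sqrt t)$ is concave. The function $R_g$ is $C^2$ near $X$, and its Hessian at $X$ is bounded in terms of $g$, $B$ and $K$. Let $u_{ji}$ be the left singular vectors of $X_{(j)}$, and put $H=H^{ji}=X\times_ju_{ji}u_{ji}^T$.

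Along $X+tH$, the only singular value in mode $j$ that changes is $\sigma_{ji}$, which becomes $(1+t)\sigma_{ji}$. In a mode $l\ne j$, the Gram matrix becomes $\Sigma_l^2+(2t+t^2)H_{(l)}H_{(l)}^T$. By concavity of $\operatorname{tr}\phi$,

$$\nabla^2R_g[H,H]\le\sigma_{ji}^2g''(\sigma_{ji})+2\sum_{l\ne j}\operatorname{tr}\big(\phi'(\Sigma_l^2)H_{(l)}H_{(l)}^T\big).$$

For fixed $j\ne l$, the matrices $H_{(l)}H_{(l)}^T$ sum over $i$ to $\Sigma_l^2$. Hence

$$\sum_{j,i}\nabla^2R_g[H^{ji},H^{ji}]\le\sum_{j,i}\sigma_{ji}^2\Delta_Kg(\sigma_{ji}).$$

Since $\|H_{(j)}\|_*\le B$, property (d) gives $\|PH\|_F^2=\langle PH,H\rangle\le CB\|PH\|_F/\sqrt n$. Replacing $H$ by the feasible direction $H-PH$ thus changes each of the $Kn$ terms by $O(n^{-1/2})$. At a local minimizer, the new terms are nonnegative. This proves the inequality.

On $\mathcal D$, the mean of $(\sigma_{ji}-1)^2$ is at most $\eta^2$. The left side of the inequality is then close to $K\Delta_Kg(1)$, which gives the last claim. $\blacksquare$

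## IV. Global Minimizers

We now ask what (1) achieves when it is solved exactly. In this section $K\ge2$ and $1\le r\le n$ are arbitrary, and $g$ may depend on $n$. We choose the unit so that the nonzero singular values of the balanced target equal $1$.

For integers $r<s\le n$, let $t_s$ solve $s\,g(t_s)=r\,g(1)$. The solution is unique, because $g$ is strictly increasing where $g<g(1)$. Concavity gives $t_s\le r/s$. Define

$$m_g=rn+r^K+\max_{r<s\le n}\frac{s^{K+1}t_s^2}{r},$$

where an empty maximum is zero.

**Theorem 4.** *Assume **A1** and **A2**. There is a constant $C$, depending only on $K$, such that:*

1. *If $m\ge Cm_g$, then $X_\star$ is the unique minimizer of (1) with probability at least $1-Ce^{-n}$.*
2. *If $m\le m_g/50$, then $X_\star$ is not the unique minimizer with probability at least $1-2e^{-m_g/100}$.*

*Proof.* (1) The unit tensors whose unfoldings all have rank at most $k$ have an $\epsilon$-net of size at most $(3(K+1)/\epsilon)^{k^K+Knk}$ [19]. Apply Dudley's bound, the matrix deviation inequality [18] and a union bound over $k\le n$. With probability at least $1-Ce^{-n}$, all such tensors $H$, for all $k$, satisfy

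$$\left|\frac{\|\mathcal A(H)\|_2}{\sqrt m}-\|H\|_F\right|\le C\sqrt{\frac{k^K+nk}{m}}\ \|H\|_F. \tag{19}$$

We use a dyadic form of the block decomposition from compressive sensing [20]. Let $X=X_\star+H$ be feasible with $R_g(X)\le R_g(X_\star)$, and put $\delta=\min\{1,\|H\|_F/\sqrt r\}$. From $g(\sigma)\ge g(1)\min\{\sigma,1\}$ and Mirsky's inequality,

$$\sum_j\sum_{i>r}g(\sigma_i(X_{(j)}))\le g(1)\sum_j\sum_{i\le r}\big(1-\sigma_i(X_{(j)})\big)_+\le Krg(1)\delta.$$

Let $s_\ell=2^\ell\cdot64K^2r$ and $k_\ell=4Ks_\ell$ for $\ell\ge0$. For each $\ell$ with $k_\ell<n$, set

$$\beta_\ell=\frac{1}{Krg(1)}\sum_j\ \sum_{k_\ell/4<i\le k_\ell/2}g(\sigma_i(X_{(j)})).$$

The index ranges are disjoint, so $\sum_\ell\beta_\ell\le\delta$. Each range has $Ks_\ell$ elements. Hence $g(\sigma_{k_\ell/2}(X_{(j)}))\le\beta_\ell g(t_{s_\ell})\le g(\beta_\ell t_{s_\ell})$. Since $(X_\star)_{(j)}$ has rank $r$, we get

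$$\sigma_{k_\ell+1}(H_{(j)})\le\sigma_{k_\ell/2}(X_{(j)})\le\beta_\ell t_{s_\ell}.$$

Let $H^\ell$ be the projection of $H$, in every mode, onto its leading $\min\{k_\ell,n\}$ left singular vectors. The difference $E^\ell=H^{\ell+1}-H^\ell$ has all ranks at most $2k_\ell$. In these bases, each of its nonzero entries has an index in $(k_\ell,2k_\ell]$. Therefore

$$\|E^\ell\|_F\le\sqrt{Kk_\ell}\,\beta_\ell t_{s_\ell}=2K\sqrt{s_\ell}\,t_{s_\ell}\beta_\ell\le\sqrt r\,\beta_\ell/4.$$

Also $(s^K+ns)\,s\,t_s^2\le rm_g$ for $r<s\le n$. Summing over $\ell$, and using (19) and $\delta\sqrt r\le\|H\|_F$, we obtain

$$\sum_\ell\|E^\ell\|_F\le\frac{\|H\|_F}{4},\qquad\sum_\ell\frac{\|\mathcal A(E^\ell)\|_2}{\sqrt m}\le\Big(\frac14+C\sqrt{\frac{m_g}{m}}\Big)\|H\|_F.$$

By (19) again, $\|\mathcal A(H^0)\|_2/\sqrt m\ge(3/4-C\sqrt{m_g/m})\|H\|_F$. Since $\mathcal A(H^0)=-\sum_\ell\mathcal A(E^\ell)$, we conclude that $H=0$ when $m/m_g$ is large enough.

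(2) If all ranks of $X$ are at most $s$, Jensen's inequality gives $R_g(X)\le Ks\,g(\|X\|_F/\sqrt s)$. One of the three terms of $m_g$ is at least $m_g/3$.

Suppose first that this term is $rn$ or $r^K$. Consider the space $\{X_\star\times_1B:B\in\mathbb R^{n\times n}\}$ in the first case, and the tensor product of the $K$ column spaces in the second. This space contains $X_\star$, consists of tensors with ranks at most $r$, and has dimension greater than $m$. Its feasible point of least norm is almost surely different from $X_\star$. That point has objective value at most $Krg(1)=R_g(X_\star)$.

Otherwise some $s$ satisfies $m_g/3\le s^{K+1}t_s^2/r\le s^K$. Put $\mu=m_g/50\ge m$, and restrict $\mathcal A$ to a fixed $s\times\dots\times s$ block. With probability at least $1-2e^{-\mu/2}$, we have $\|b\|_2\le2\sqrt{\mu r}$, and the restricted map has least singular value at least $s^{K/2}-2\sqrt\mu\ge s^{K/2}/2$. There is then a feasible $X$ on the block with $\|X\|_F^2\le16\mu r/s^K<st_s^2$. So $R_g(X)<Ks\,g(t_s)=R_g(X_\star)$. $\blacksquare$

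## V. Comparison of the Surrogates

### A. Under Reweighting

For $w(\sigma)=\sigma^{-\kappa}$, the substitution $x=\sigma^{-\kappa-1}$ turns (3) into

$$\alpha_K(\kappa)=\sup_{0<x\le1}\left[x^{2\kappa/(\kappa+1)}-\Big(\frac{Kx}{x+K-1}\Big)^2\right]. \tag{20}$$

This function is positive and strictly decreasing, with $\alpha_K(0)=1$. The numbers in Table I are rounded values of (20).

The $L_p$ penalty has slope $\sigma^{p-1}$. The Logarithm has slope $(1+\gamma)/(1+\gamma\sigma)$, which is milder than $\sigma^{-1}$ and converges to it uniformly on $[1,\infty)$ as $\gamma\to\infty$. The Geman slope $((1+\gamma)/(\sigma+\gamma))^2$ is related to $\sigma^{-2}$ in the same way as $\gamma\to0$. The value (3) is monotone in $w$ and continuous under uniform convergence, so the best thresholds are those in Table I. Theorem 2 applies to $L_p$ and the Logarithm for all $K\ge3$, and to Geman for $K\ge4$.

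For the other five surrogates, splitting the supremum in (3) at $1+\varepsilon$ gives

$$\alpha_\star(w)\le\max\{2\varepsilon,\ w(1+\varepsilon)^2\}.$$

For ETP and Laplace, a choice of $\gamma$ makes the right side as small as desired. The same holds for SCAD, MCP and Capped $L_1$, if the flat part begins at $1+\varepsilon$ and zero weights are replaced by a small positive constant.

### B. At the Global Minimum

For $L_p$ we have $t_s=(r/s)^{1/p}$. Theorem 4 gives the sample complexity

$$m_g\asymp rn+r^K(n/r)^{(K+1-2/p)_+}.$$

For $K\ge3$, this has the order of the degrees of freedom at fixed rank exactly when $p\le2/K$. It has that order at all ranks exactly when $p\le2/(K+1)$.

If $g'(0)<\infty$ and $r<n$, then $t_n\ge rg(1)/(ng'(0))$, so $m_g\ge(g(1)/g'(0))^2rn^{K-1}$. Thus, when the parameters are held fixed relative to the singular values of the target, $L_p$ is the only surrogate in Table I whose global minimizer gains in order over the nuclear norm. Under reweighting, it has the largest threshold of the eight.

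In particular, take $K=3$, $p=1/2$, fixed $r$, and $Cn\le m\le0.29\,rn^2$ with $C=C(r)$ large. With high probability, a balanced target is the unique global minimizer of (1), while every iterate of Algorithm 1 has relative error $1-o(1)$.

## VI. Conclusions and Future Work

We ranked the concave rank surrogates for Gaussian tensor recovery, both under reweighting and at the global minimum. Under reweighting, formula (3) gives the exact threshold. The $L_p$ and Logarithm penalties improve on the nuclear norm by explicit constant factors, and continuation cannot improve them further. Penalties whose slope drops quickly gain an arbitrarily large factor. The quality of the global minimizer does not predict this order.

Several questions remain. First, our exact thresholds concern balanced targets of fixed rank and exactly solved subproblems. They do not cover entry sampling or the linearized, penalized iteration of [1]. Second, for matrices ($K=2$), Theorem 4 shows that all surrogates have the same order $rn$, but we have not determined the constants. Third, above the index $K-1$, Theorem 3 removes the flat local minimizer, and we do not know the threshold when the number of iterations grows with $n$.
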